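# Confidence Sets for Group Membership without the Bonferroni Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing joint confidence sets for latent group memberships in a linear panel model combine unit-wise tests by a Bonferroni correction. We keep their test statistics and calibrate them jointly by a multiplier bootstrap. We assume independence over time, conditions on tails and variances, and a coefficient estimator with error $o(T^{-1/2})$. Dependence between the $N$ units is unrestricted, and the number of groups $G$ may grow. With a suitable vanishing margin added to its critical values, our set has asymptotic coverage at least $1-\alpha$. It also excludes any given membership vector as often as an oracle calibration of the same test, up to vanishing changes in the oracle's level and thresholds. Under sub-Gaussian tails this holds for $\log(NG)\le T^a$ with any $a<1/2$. The exponent $1/2$ is sharp for our procedure, whereas the coverage of the Bonferroni sets can tend to zero once $\log N\gg T^{1/3}$. For $a<1/3$ and a faster estimator, the margin can be dropped. The non-coverage probability is then asymptotically the smaller of $\alpha$ and the probability that some unit is misclassified. Finally, linear programming gives in polynomial time a product set whose factors lie between the projections of our sets at levels $\alpha$ and $(1-1/e)\alpha$.

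Keywords: Panel data, latent groups, confidence set, multiplier bootstrap, cross-sectional dependence

JEL codes: C12, C23, C38

## 1. Introduction

Grouped panel models assign each unit to one of a few regression curves on the basis of its time series (Bonhomme and Manresa 2015). These assignments are noisy. Dzemski and Okui (2018), DO below, measure the noise by a joint confidence set, which is a random collection of membership vectors that should contain the true vector with probability $1-\alpha$.

DO test each of the $N$ units at level $\alpha/N$. Their main results, Theorems 2–4 in their paper, bound the coverage from below for a fixed number of groups. With $T$ periods, they require $\log N=o(T^{1/3})$ for their SNS procedure and $\log N=o(T^{1/7})$ for their MAX and QLR procedures. The last two also need eigenvalue conditions, and QLR needs independent units. In all three cases the coefficients must be estimated with error $o((T\log N)^{-1/2})$.

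The Bonferroni construction can err in both directions. It ignores common shocks and spends error probability on units that are never misclassified, so the set can be much too large. It also relies on a distributional approximation far in the tail, so the set can undercover when $N$ is large.

We construct a set that addresses both problems. We assume independence over time, comparable variances within each unit, a tail condition, and estimation error $o(T^{-1/2})$. We need no eigenvalue condition and no restriction on dependence between units, and $G$ may grow. When the standardized errors, regressor contrasts and their products are sub-Gaussian, the results are as follows.

Our main result is Theorem 2. Let $\log(NG)\le T^a$ with $a<1/2$, and add a slowly vanishing margin to the critical values. Then the set has asymptotic coverage at least $1-\alpha$. At the same time, it is as powerful against any given membership vector as an oracle that calibrates the same test knowing the coefficients and the joint law of all regressors and errors. This comparison allows vanishing changes in the oracle's level and thresholds.

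Theorem 3 replaces the coverage bound by an equality. If $a<1/3$ and the estimation error is $o((T\log(NGT))^{-1/2})$, no margin is needed, and the non-coverage probability is
$$\min\{\alpha,\;P(\text{some unit is misclassified})\}+o(1).$$
Units that are easy to classify are discounted automatically. The unit selection algorithm of DO has to give up part of the level for this purpose.

Theorem 4 shows that the larger range is a real gain. In a design with bounded standardized errors, the coverage of all three sets of DO tends to zero when $T^{1/3}\ll\log N\ll T$. The same design shows that our margin is of the right order up to a logarithm, and that the exponent $1/2$ cannot be improved for our procedure.

Our set inverts a joint test over $G^N$ vectors, which DO regard as computationally infeasible. Theorem 1 shows that its unit-wise projections can be approximated from outside in polynomial time, losing at most a factor $1-1/e$ in the level. The resulting product set keeps the coverage guarantee, but we do not claim that it is exact.

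Section 2 reviews earlier work, Section 3 states the model and Section 4 describes the procedure. Section 5 contains the asymptotic theory. Proofs are in the Appendix.

## 2. Related Literature

The test statistics that we use are due to DO. The journal version of their paper (Dzemski and Okui 2024) allows serially correlated errors and keeps the Bonferroni construction. We do not treat serial dependence. Nishi and Okui (2026) use the unit-wise sets for inference on unit-specific coefficients.

Calibrating a maximum by resampling is standard in multiple testing (Romano and Wolf 2005; Chernozhukov, Chetverikov, and Kato 2013). Testing each membership vector separately is an instance of the partitioning principle (Finner and Strassburger 2002), and it exploits logical constraints in the spirit of Shaffer (1986). The rounding step in Theorem 1 adapts that of Goemans and Williamson (1994) for satisfiability.

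Recent work gives sharp or nearly sharp Gaussian approximations for $p$ sums of $T$ independent terms with arbitrary covariance (Chernozhukov, Chetverikov, Kato, and Koike 2026; Lopes and Masini 2026). The first of these papers reaches $\log p=o(T^{1/2})$ when the expected Gaussian maximum is bounded. For general covariance, skewness limits such approximations to $\log p=o(T^{1/3})$. For multiplier critical values computed from the same bounded sample, Chernozhukov and Chetverikov (2026) obtain correct size, even at vanishing levels, if $\log p=o(T^{1/5})$. They reach $\log p=o(T^{1/3})$ when correlations are bounded away from one. At a fixed level, our Theorem 3 attains the exponent $1/3$ without that restriction. Fan, Hall, and Yao (2007) reach the exponent $1/2$ by bootstrapping marginal tests, which does not adapt to dependence.

Adding a small margin to a critical value is a device of Andrews and Shi (2013). It is studied in high dimensions by Deng (2020) and Chernozhukov, Chetverikov, Kato, and Koike (2022). For a vanishing additive margin, their bounds need at least $\log p=o(T^{1/3})$. Deng covers larger $p$ by multiplying the critical value by a constant, which adds a diverging amount when the critical value diverges.

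We work instead with a bound on expected maxima, Lemma B.2, which we prove in full. Its proof replaces summands in random order, as in Deng and Zhang (2020). It also bounds the information carried by the maximizing index, an idea familiar from Russo and Zou (2016).

## 3. Setting

There are $N\ge2$ units, $T\ge3$ periods and groups $\mathbb G=\{1,\dots,G\}$, with $G\ge2$ known. The outcomes satisfy
$$y_{it}=x_{it}'\beta_{g_i^0,t}+u_{it},$$
and the membership vector $\mathbf g^0=(g_1^0,\dots,g_N^0)$ is unknown. Estimators $\hat\beta_{g,t}$ are given and may be computed from the same data.

For a time series $f$, write $\langle f\rangle=T^{-1}\sum_tf_t$ and $\|f\|_q=\langle|f|^q\rangle^{1/q}$. Series are multiplied period by period. Let $\hat Q_{ig}$ be the mean squared residual of unit $i$ under $\hat\beta_g$, and let $\hat g_i$ minimize $\hat Q_{ig}$ over $g$.

A *comparison* is a triple $j=(i,g,h)$ with $g\ne h$. Its regressor contrast and moment function are
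$$z_{jt}=x_{it}'(\beta_{h,t}-\beta_{g,t}),\qquad d_{jt}=(y_{it}-x_{it}'\beta_{g,t})\,z_{jt}.$$
Replacing $\beta$ by $\hat\beta$ gives $\hat z_j$ and $\hat d_j$. Expanding the squares shows that $d_j$ is the recentered difference of squared residuals used by DO.

For a set $\mathcal A$ of pairs $(i,g)$, let $J(\mathcal A)$ be the set of comparisons $(i,g,h)$ with $(i,g)\in\mathcal A$. We identify a vector $\mathbf g\in\mathbb G^N$ with the set $\{(i,g_i):i\le N\}$.

## 4. Procedure

### 4.1. Motivation

Let $\hat s_j=\|\hat d_j-\langle\hat d_j\rangle\|_2$ and
$$\hat D_j=\frac{\sqrt T\langle\hat d_j\rangle}{\hat s_j},\qquad \hat\tau_j=\frac{\sqrt T\|\hat z_j\|_2^2}{2\hat s_j},\qquad \hat W_j=\frac{\hat d_j-\langle\hat d_j\rangle}{\hat s_j}.$$
Here $\hat D_j$ is the studentized statistic of DO. Since $\hat Q_{ig}-\hat Q_{ih}=2\langle\hat d_j\rangle-\|\hat z_j\|_2^2$,
$$\hat D_j>\hat\tau_j\iff \hat Q_{ih}<\hat Q_{ig}.\tag{1}$$
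If $\hat s_j=0$, we set $\hat W_j=0$ and $\hat\tau_j=0$, and we choose $\hat D_j\in\{0,\infty\}$ so that (1) holds.

We reject a group only if a better fitting group beats it significantly. By (1), this makes $\hat\tau_j$ a *floor* for the critical value of comparison $j$. A unit that is easy to classify has high floors and is almost never rejected by mistake. A bootstrap that uses the same floors assigns almost no error probability to such a unit.

### 4.2. Joint confidence set

Fix $\alpha\in(0,1)$, a margin $\eta\in[0,1]$ and a number of draws $R$. Draw $e^1,\dots,e^R$ independently from $\mathcal N(0,I_T)$, independently of the data, and let $\hat S_j^\ell=\sqrt T\langle e^\ell\hat W_j\rangle$. All units share the same multipliers. Define
$$\hat\pi_R(c;\mathcal A)=\frac1R\#\bigl\{\ell:\hat S^\ell_j>(c\vee\hat\tau_j)+\eta\text{ for some }j\in J(\mathcal A)\bigr\}.$$
With $\bar c_\alpha=\Phi^{-1}\bigl(1-\alpha/(N(G-1))\bigr)$, the critical value for $\mathbf g$ is
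$$\hat c_\alpha(\mathbf g)=\bar c_\alpha\wedge\min\{c\ge0:\hat\pi_R(c;\mathbf g)\le\alpha\}.$$
The cap $\bar c_\alpha$ only guards against simulation noise. The confidence set is
$$\widehat C_\alpha=\bigl\{\mathbf g\in\mathbb G^N:\hat D_j\le(\hat c_\alpha(\mathbf g)\vee\hat\tau_j)+2\eta\text{ for all }j\in J(\mathbf g)\bigr\}.$$

By (1), the set always contains $\hat{\mathbf g}$. Its critical values never exceed the SNS critical value of DO,
$$c^{\rm SNS}=\sqrt{T/(T-1)}\;t_{T-1}^{-1}\bigl(1-\alpha/(N(G-1))\bigr).$$
In particular, for $G=2$, $\eta=0$ and no ties in $\hat Q_{ig}$, it is a subset of the SNS set in every sample.

### 4.3. Computing the possible groups of each unit

Whether a given vector belongs to $\widehat C_\alpha$ can be checked directly. To report results unit by unit, one needs the projections $\widehat C_{\alpha,i}=\{g_i:\mathbf g\in\widehat C_\alpha\}$. We approximate these by linear programming. With $j=(i,g,h)$, define
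$$V_{ig}=\min\{c\ge0:\hat D_j\le(c\vee\hat\tau_j)+2\eta\text{ for all }h\ne g\},$$
$$V^\ell_{ig}=\min\{c\ge0:\hat S^\ell_j\le(c\vee\hat\tau_j)+\eta\text{ for all }h\ne g\},$$
where $\min\emptyset=\infty$. For given $i$, $g$ and $c$, consider the program
$$\max_w\ \frac1R\sum_{\ell=1}^R\min\Bigl\{1,\sum_{k,h}w_{kh}\mathbf 1\{V^\ell_{kh}\ge c\}\Bigr\}.\tag{2}$$
The weights satisfy $w_{kh}\ge0$, $\sum_hw_{kh}=1$ for every unit $k$, $w_{ig}=1$, and $w_{kh}=0$ whenever $V_{kh}>c$.

Let $\widetilde C_{\alpha,i}$ contain $g$ if (2) is feasible and has value above $\alpha$ for some $c\le\bar c_\alpha$ among the numbers $V_{kh}$. Computing all these sets takes at most $(NG)^2$ linear programs in $NG+R$ variables.

**Theorem 1.** *Let $\kappa_G=1-(1-1/G)^G$. For every sample, every realization of the draws and every $i$,*
$$\widehat C_{\alpha,i}\subset\widetilde C_{\alpha,i}\subset\widehat C_{\kappa_G\alpha,i}.$$

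Here $\kappa_2=3/4$, and $\kappa_G>1-1/e$ for all $G$. The product of the sets $\widetilde C_{\alpha,i}$ contains $\widehat C_\alpha$, so it inherits every lower bound on coverage below.

## 5. Asymptotic results

### 5.1. Asymptotic framework and assumptions

Our bounds hold in finite samples, so they are uniform over all data generating processes that satisfy the following assumption. Let $L=\log(NGT)$ and, for $j=(i,g,h)$,
$$\sigma_i^2=\mathbb E\|u_i\|_2^2,\qquad v_j^2=\mathbb E\|z_j\|_2^2,\qquad s_j^2=\mathbb E\|u_iz_j\|_2^2,\qquad W_j=u_iz_j/s_j.$$

**Assumption 1.**

(i) *The cross sections $\{(x_{it},u_{it})\}_{i\le N}$ are independent over $t$, and $\mathbb E[u_{it}\mid x_{it}]=0$.*

(ii) *All $\sigma_i$ and $v_j$ are positive and finite, and $A^{-1}\le s_j/(\sigma_iv_j)\le A$ for a constant $A$.*

(iii) *For some $b\ge1$, each of the three arrays $U_{jt}=W_{jt}$, $U_{jt}=z_{jt}/v_j$ and $U_{jt}=u_{it}/\sigma_i$ satisfies*
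$$\mathbb E\max_j\sum_tU_{jt}^2\mathbf 1\{|U_{jt}|>b\}\le b^2L.$$

(iv) *With probability at least $1-\xi$, the series $\Delta_{igt}=x_{it}'(\hat\beta_{g,t}-\beta_{g,t})$ satisfy $\|\Delta_{ig}\|_4\le\gamma\min\{\sigma_i,v_j\}$ for all $j=(i,g,h)$.*

Part (ii) holds if $\mathbb E[u_{it}^2\mid x_{it}]/\sigma_i^2\in[A^{-2},A^2]$. The $\sigma_i$ may differ arbitrarily between units. In part (iv), $\gamma$ is proportional to the rate of the estimator, in the norm $\|\cdot\|_4$, if the regressors are bounded and $\sigma_i,v_j$ are bounded away from zero.

Part (iii) summarizes the tails by one number, which may depend on $N$, $G$ and $T$. There are three leading cases.

- If $|U_{jt}|\le B$, take $b=B$.
- If $\mathbb E\exp(U_{jt}^2/B^2)\le2$, take $b=3B\sqrt{\log T}$. Then $\mathbb E\exp(U_{jt}^2\mathbf 1\{|U_{jt}|>b\}/(2B^2))\le1+2/T$, and Jensen's inequality bounds the expectation in (iii) by $2B^2(2L+2)\le b^2L$.
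- If $T^{-1}\sum_t\mathbb E\max_j|U_{jt}|^q\le B^q$ for some $q>2$, and $L\le T$, take $b=B(T/L)^{1/q}$. The expectation in (iii) is then at most $b^{2-q}TB^q=b^2L$.

The last case, with $q=8$, is the type of condition used by DO, although the two sets of assumptions are not nested. Our bounds depend on
$$r=\frac{bL\log T}{\sqrt T}+\gamma\sqrt T.$$

### 5.2. Coverage and power

Consider an oracle that knows the coefficients and the joint law of all regressors and errors, but not $\mathbf g^0$. Let
$$D_j=\frac{\sqrt T\langle d_j\rangle}{s_j},\qquad \tau_j=\frac{\sqrt Tv_j^2}{2s_j},\qquad S_j=\sqrt T\langle W_j\rangle,$$
and define
$$\pi(c,\nu;\mathcal A)=P\bigl(S_j>(c\vee\tau_j)+\nu\text{ for some }j\in J(\mathcal A)\bigr),$$
$$c_a(\mathcal A)=\min\{c\ge0:\pi(c,0;\mathcal A)\le a\},$$
with $c_a=\infty$ for $a\le0$. The oracle accepts $\mathbf g$ if $D_j\le c_a(\mathbf g)\vee\tau_j$ for all $j\in J(\mathbf g)$. When $\mathbf g$ is true, $D_j=S_j$ for these $j$. Thus $c_a(\mathbf g)$ is the smallest critical value that gives this test level $a$ in finite samples.

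**Theorem 2.** *Suppose that Assumption 1 holds and $0<\eta\le1$. Let*
$$\epsilon=\sqrt{r/\eta}+R^{-1/3}+\xi.$$
*There is a constant $C$, depending only on $\alpha$ and $A$, with the following properties.*

(i) *$P(\mathbf g^0\in\widehat C_\alpha)\ge1-\alpha-C\epsilon$.*

(ii) *Let $\mathcal A$ be any non-random set of pairs. With probability at least $1-C\epsilon$, every $\mathbf g\in\widehat C_\alpha$ with $\mathbf g\subset\mathcal A$ satisfies*
$$D_j\le\bigl(c_{\alpha-C\epsilon}(\mathcal A)\vee\tau_j\bigr)+3\eta\qquad\text{for all }j\in J(\mathbf g).$$

Coverage alone can always be obtained by enlarging critical values. The content of the theorem is that (i) and (ii) hold together. With $\mathcal A=\mathbf g$, part (ii) says that, outside an event of probability $C\epsilon$, we exclude $\mathbf g$ whenever the oracle of level $\alpha-C\epsilon$ rejects it by more than $3\eta$. Taking $\mathcal A$ to be the set of all pairs bounds the whole confidence set at once.

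If $r\to0$, $\xi\to0$ and $R\to\infty$, then $\epsilon\to0$ for any margin that vanishes more slowly than $r$. The following table gives the supremum of the exponents $a$ for which each result allows $\log N=T^a$, when moment constants are bounded and estimation error is negligible.

| Tails | DO, SNS | DO, MAX and QLR | Theorem 2 | Theorem 3 |
|---|---|---|---|---|
| Bounded | 1/3 | 1/7 | 1/2 | 1/3 |
| Eight moments of the maximum over units | 1/3 | 1/7 | 3/7 | 3/11 |

Our entries in the first row also hold for sub-Gaussian tails. With $q$ moments of the maximum, they are $(q-2)/(2q-2)$ and $(q-2)/(3q-2)$.

**Example 1** (Common shock). Let $G=2$ and $x_{it}=1$, with $\beta_1=0$ and $\beta_2=1$ known. Let $u_{it}=\sigma(\sqrt{15}f_t+\varepsilon_{it})/4$, where all $f_t$ and $\varepsilon_{it}$ are independent standard normal. Take $N=T\to\infty$, $a_N=\sqrt{2\log N}$ and $\sigma=\sqrt T/(0.6a_N)$. Then $\tau_j=0.3a_N$ and $\max_j|S_j|\le(0.25+o_P(1))a_N$. For a wrong group, $D_j=0.6a_N+S_j$.

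Since $\hat s_j/s_j\to1$ uniformly in probability, all $\hat D_j$ are at most $(0.85+o_P(1))a_N$. The Bonferroni critical values are $(1+o(1))a_N$. With probability tending to one, the sets of DO therefore contain all $2^N$ vectors.

Now let $\mathcal A$ be the set of all pairs, so that $c_{\alpha/2}(\mathcal A)=0$ for large $N$. With $\eta=1/\log T$ and $R\to\infty$, Theorem 2(ii) gives $P(\widehat C_\alpha=\{\mathbf g^0\})\to1$. By Theorem 1, the same holds for the product set.

### 5.3. Exact coverage

In a smaller range, the margin can be dropped and the coverage probability can be determined.

**Theorem 3.** *Suppose that Assumption 1 holds and $0\le\eta\le1$. Let*
$$\epsilon'=(r\sqrt L)^{1/3}+\eta\sqrt L+R^{-1/3}+\xi.$$
*There is a constant $C$, depending only on $\alpha$ and $A$, such that*
$$\Bigl|P(\mathbf g^0\notin\widehat C_\alpha)-\min\{\alpha,P(\hat{\mathbf g}\ne\mathbf g^0)\}\Bigr|\le C\epsilon'.$$

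A set that contains $\hat{\mathbf g}$ and has coverage at least $1-\alpha$ cannot miss $\mathbf g^0$ more often than this minimum. When $\epsilon'\to0$, our set therefore uses all the error probability available to it, however the units depend on each other and however their variances differ.

### 5.4. Limits on the number of units

Consider the following design. There are two groups, $x_{it}=1$, and $\beta_1=0$ and $\beta_2=1$ are known. All units belong to group 1. The errors are $u_{it}=\sqrt T\varepsilon_{it}$, where the $\varepsilon_{it}$ are independent and equal $1/2$ with probability $4/5$ and $-2$ with probability $1/5$. The factor $\sqrt T$ keeps classification difficult, as in the simulations of DO. Assumption 1 holds with $A=1$, $b=2$ and $\gamma=\xi=0$.

**Theorem 4.** *In this design, let $T\to\infty$, $(\log N)/T^{1/3}\to\infty$ and $(\log N)/T\to0$.*

(i) *The coverage probabilities of the SNS, MAX and QLR sets of DO, formed with the assignments $\hat g_i$, tend to zero.*

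(ii) *If $\eta\le\min\{1,(\log N)/(6\sqrt T)\}$, the coverage probability of $\widehat C_\alpha$ tends to zero.*

In this design, Theorem 2 asks for $\eta\gg(\log N)(\log T)/\sqrt T$. By part (ii), this is sharp up to the factor $\log T$, and no vanishing margin works once $\log N$ reaches the order $\sqrt T$. This is a statement about our procedure and not a lower bound for all procedures.

# Appendix

## A. Proofs of main results

The lemmas are stated and proved in Appendix B. The letter $C$ denotes a constant that depends only on $\alpha$ and $A$ and may change between occurrences. We write $\bar\Phi=1-\Phi$ and $\phi=\Phi'$. The symbols $P^*$ and $\mathbb E^*$ refer to the multipliers, given the data and $\hat\beta$.

For a generic draw $e$, let $\hat S_j^*=\sqrt T\langle e\hat W_j\rangle$ and $S_j^*=\sqrt T\langle eW_j\rangle$. Define
$$\hat\pi(c,\nu;\mathcal A)=P^*\bigl(\hat S^*_j>(c\vee\hat\tau_j)+\nu\text{ for some }j\in J(\mathcal A)\bigr),$$
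$$\Pi(c)=P\bigl(\hat D_j>(c\vee\hat\tau_j)+2\eta\text{ for some }j\in J(\mathbf g^0)\bigr).$$
These functions, like $\pi$ and $\hat\pi_R$, are nonincreasing and right-continuous in $c$. For $\delta\ge R^{-1/3}$, Chebyshev's inequality gives
$$P^*\bigl(|\hat\pi_R(c;\mathcal A)-\hat\pi(c,\eta;\mathcal A)|\ge\delta\bigr)\le\delta,\tag{3}$$
also when $\mathcal A$ depends on the data.

Call a pair $(i,g)$ *plausible* if $g=g_i^0$, or if $\hat D_k\le\hat\tau_k+\bar c_\alpha+2$ for $k=(i,g,g_i^0)$. The set $\mathcal P$ of plausible pairs does not depend on the multipliers. It contains $\mathbf g^0$ and every $\mathbf g\in\widehat C_\alpha$.

**Proof of Theorem 1.** Let $V(\mathbf g)=\max_kV_{kg_k}$, and let $K(c,\mathbf g)$ be the fraction of draws $\ell$ with $\max_kV^\ell_{kg_k}\ge c$. By definition, $\mathbf g\in\widehat C_\alpha$ means $V(\mathbf g)\le\hat c_\alpha(\mathbf g)$. Also, $\hat\pi_R(c;\mathbf g)$ is the fraction of draws with $\max_kV^\ell_{kg_k}>c$. Hence
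$$\mathbf g\in\widehat C_\alpha\iff V(\mathbf g)\le\bar c_\alpha\ \text{ and }\ K(V(\mathbf g),\mathbf g)>\alpha.\tag{4}$$
For the first inclusion, take $c=V(\mathbf g)$ and $w_{kh}=\mathbf 1\{g_k=h\}$ in (2).

For the second, let $w$ be feasible for $(i,g,c)$ with $c\le\bar c_\alpha$ and objective value above $\alpha$. Put $\vartheta=(1-1/G)^G$. By concavity,
$$\sum_h(1-\vartheta^{w_{kh}})\le G(1-\vartheta^{1/G})=1.$$
So there are probability vectors $(p_{kh})_h$, supported on $\{h:w_{kh}>0\}$, with $p_{kh}\ge1-\vartheta^{w_{kh}}$. Draw $g_1,\dots,g_N$ independently from them. Then $g_i=g$ and $V(\mathbf g)\le c$. For any $H\subset\mathbb G$,
$$P(g_k\notin H)\le\prod_{h\in H}(1-p_{kh})\le\vartheta^{\sum_{h\in H}w_{kh}}.$$
Let $m_\ell$ be the inner sum in (2). It follows that $\max_kV^\ell_{kg_k}\ge c$ with probability at least $1-\vartheta^{m_\ell}\ge\kappa_G\min\{1,m_\ell\}$. Averaging over $\ell$, some realization has $K(V(\mathbf g),\mathbf g)\ge K(c,\mathbf g)>\kappa_G\alpha$. Since $\bar c_\alpha\le\bar c_{\kappa_G\alpha}$, (4) puts this realization in $\widehat C_{\kappa_G\alpha}$. ∎

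**Proof of Theorem 2.** Apply Lemma B.5 with $\mu=\eta/2$.

For (i), fix $c\ge0$. Part (a) of the lemma gives $\Pi(c)\le\pi(c,3\eta/2;\mathbf g^0)+C\epsilon$. By part (b), with probability at least $1-C\epsilon$,
$$\hat\pi(c,\eta;\mathbf g^0)\ge\pi(c,3\eta/2;\mathbf g^0)-C\epsilon\ge\Pi(c)-C\epsilon.$$
Lemma B.6 now gives (i).

For (ii), let $c_1=c_{\alpha-K\epsilon}(\mathcal A)$ for a large constant $K$. We may assume that $K\epsilon<\alpha$. By part (b) and (3), with probability at least $1-C\epsilon$,
$$\hat\pi_R(c_1;\mathcal A\cap\mathcal P)\le\pi(c_1,\eta/2;\mathcal A)+C\epsilon\le\alpha.$$
On this event, let $\mathbf g\in\widehat C_\alpha$ and $\mathbf g\subset\mathcal A$. Then $\mathbf g\subset\mathcal A\cap\mathcal P$, so $\hat c_\alpha(\mathbf g)\le c_1$. Thus $\hat D_j\le(c_1\vee\hat\tau_j)+2\eta$ for all $j\in J(\mathbf g)$. On the event in part (a), this implies $D_j\le(c_1\vee\tau_j)+2\eta+\mu$. ∎

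**Proof of Theorem 3.** We may assume that $\epsilon'$ is below a small constant. We omit the argument $\mathbf g^0$. Apply Lemma B.5 with $\mu=(r/L)^{1/3}$, so that $\mu\sqrt L=\sqrt{r/\mu}=(r\sqrt L)^{1/3}$. Put $y=2\eta+2\mu$.

Nazarov's inequality (Chernozhukov, Chetverikov, and Kato 2017, Theorem 1) states that a centered Gaussian vector $Y\in\mathbb R^p$ with unit variances satisfies
$$P(Y_j\le\theta_j+\delta\text{ for all }j)-P(Y_j\le\theta_j\text{ for all }j)\le\delta(\sqrt{2\log p}+2)$$
for all $\theta\in\mathbb R^p$ and $\delta>0$. It applies to $(\hat S_j^*)_{j\in J(\mathbf g^0)}$ on the event in Lemma B.5(a). For fixed $c$, intersect this event with those in part (b) for $\nu=\pm(y+\mu)$. The intersection has positive probability, and on it
$$\pi(c,-y)\le\hat\pi(c,-y-\mu)+C\epsilon'\le\hat\pi(c,y+\mu)+C\epsilon'\le\pi(c,y)+C\epsilon'.$$
The two ends are not random, so
$$\pi(c,-y)-\pi(c,y)\le C\epsilon'\qquad\text{for all }c\ge0.\tag{5}$$
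Combining (5) with Lemma B.5 gives, for each $c\ge0$,
$$|\Pi(c)-\pi(c,0)|\le C\epsilon',\qquad P\bigl(|\hat\pi(c,\eta)-\pi(c,0)|>C\epsilon'\bigr)\le C\epsilon'.\tag{6}$$
The event $\hat{\mathbf g}\ne\mathbf g^0$ occurs if $\hat D_j>\hat\tau_j$ for some $j\in J(\mathbf g^0)$, and only if $\hat D_j>\hat\tau_j-\mu$ for some such $j$. Hence (5) and Lemma B.5(a) also give
$$|P(\hat{\mathbf g}\ne\mathbf g^0)-\pi(0,0)|\le C\epsilon'.\tag{7}$$

By (6) and Lemma B.6, the non-coverage probability is at most $\alpha+C\epsilon'$. It is also at most $P(\hat{\mathbf g}\ne\mathbf g^0)$, because $\hat{\mathbf g}\in\widehat C_\alpha$.

For the lower bound, let $c_1=c_{\alpha-K\epsilon'}(\mathbf g^0)$ for a large constant $K$. By (3) and (6), $\hat c_\alpha\le c_1$ with probability at least $1-C\epsilon'$. Therefore
$$P(\mathbf g^0\notin\widehat C_\alpha)\ge\Pi(c_1)-C\epsilon'\ge\pi(c_1,0)-C\epsilon'.$$
If $c_1=0$, the claim follows from (7). Otherwise choose $c\in[0,c_1)$ with $c_1-c\le y$. By the minimality of $c_1$ and (5),
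$$\alpha-K\epsilon'<\pi(c,0)\le\pi(c_1,-y)\le\pi(c_1,0)+C\epsilon',$$
and the claim follows again. ∎

**Proof of Theorem 4.** Write $\bar c=\bar c_\alpha\sim\sqrt{2\log N}$ and $\zeta=\bar c^2/\sqrt T$. Then $\zeta=o(\bar c)$ and $\bar c\zeta\to\infty$. Let $Z_i=\sqrt T\langle\varepsilon_i\rangle$ and $x=\bar c-\zeta/2$.

The $\varepsilon_{it}$ are bounded, with mean zero, variance one and third moment $-3/2$. For $x\to\infty$ with $x=o(\sqrt T)$, Cramér's theorem (Petrov 1975, Chapter VIII) gives
$$P(Z_i>x)=(1+o(1))\,\bar\Phi(x)\exp\bigl\{(\mathbb E\varepsilon_{it}^3/6+o(1))\,x^3/\sqrt T\bigr\}.$$
Since $\phi(s)/\bar\Phi(s)\ge s$, we have $\bar\Phi(x)\ge(\alpha/N)e^{x\zeta/2}$. Hence
$$NP(Z_i>x)\ge\alpha\exp\{(1/4+o(1))\bar c\zeta\}\to\infty.$$
By independence, with probability tending to one some unit has $Z_i>x$. Also, with probability tending to one no unit has constant errors, because $N(4/5)^T\to0$.

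Take such a unit and let $j=(i,1,2)$. Since $\varepsilon_{it}^2=1-\frac32\varepsilon_{it}$, the sample variance of $\varepsilon_i$ is $\hat\sigma_i^2=1-\frac32Z_i/\sqrt T-Z_i^2/T$. Therefore
$$\hat D_j=\frac{Z_i}{\hat\sigma_i}\ge x+\frac{3x^2}{4\sqrt T}=\bar c+\Bigl(\frac12+o(1)\Bigr)\frac{\log N}{\sqrt T},\qquad \hat D_j-\hat\tau_j=\frac{Z_i-1/2}{\hat\sigma_i}\ge x-\frac12.$$
Because $\hat c_\alpha\le\bar c$ and $x\to\infty$, this proves (ii). It also shows that $\hat g_i=2$.

For $G=2$, all three procedures of DO exclude group 1 if $\hat g_i=2$ and $\hat D_j>c^{\rm SNS}$. By Wallace (1959), if $t>0$ and $z$ are corresponding quantiles of the $t_n$ and standard normal distributions, then $(n-\frac12)\log(1+t^2/n)\le z^2$. Thus $c^{\rm SNS}\le\bar c+O(\bar c^3/T)=\bar c+o(\zeta)$, which proves (i). ∎

## B. Lemmas

We use Bernstein's inequality, the corresponding maximal inequality and the Efron–Stein inequality in their standard forms (Boucheron, Lugosi, and Massart 2013, Chapters 2 and 3). The number of comparisons is at most $e^{2L}/2$.

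In the first two lemmas, $F(y)=\max_{j\le p}(y_j-\theta_j)$ for a fixed $\theta\in\mathbb R^p$, and $\iota(y)$ is the smallest maximizing index.

**Lemma B.1** (One multiplier). *Let $a\in\mathbb R^p$ satisfy $\max_j|a_j|\le\delta$. Let $Z$ be a Gaussian vector in $\mathbb R^p$ with arbitrary mean and covariance, and let $e\sim\mathcal N(0,1)$. Define*
$$\Psi(s)=\mathbb EF(sa+Z),\qquad f_j(s)=P(\iota(sa+Z)=j),\qquad\psi(s)=\sum_ja_jf_j(s),$$
$$H(s)=\sum_j\Bigl(\sqrt{f_j(s)}-\sqrt{\mathbb Ef_j(e)}\Bigr)^2,\qquad\bar H=\mathbb EH(e).$$
*Then*
$$|\mathbb E\Psi(e)-\Psi(0)|\le3\delta\sqrt{\bar H},\qquad|\mathbb E\Psi(e)-\Psi(1)+\psi(0)|\le160\,\delta\bar H.$$

*Proof.* The convex function $s\mapsto F(sa+z)$ has subgradient $a_{\iota(sa+z)}$. So $\Psi(s)-\Psi(0)=\int_0^s\psi$, and
$$\mathbb E\Psi(e)-\Psi(0)=\int_0^\infty\bar\Phi(s)\{\psi(s)-\psi(-s)\}\,ds.$$
By Cauchy–Schwarz, $|\psi(s)-\mathbb E\psi(e)|\le2\delta\sqrt{H(s)}$. Since $\bar\Phi\le\sqrt{\pi/2}\,\phi$ on $[0,\infty)$, the first bound follows.

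For the second bound, we show that $\psi$ is nearly affine. The set $\{\iota=j\}$ is an intersection of half-spaces, and Gaussian measures are log-concave (Prékopa 1971). Hence, for $x\ge1$, $0<\lambda<1$ and $s=\lambda x-(1-\lambda)x$,
$$f_j(s)\ge f_j(x)^\lambda f_j(-x)^{1-\lambda}.$$
For $m,n\ge0$ we have
$$\lambda m+(1-\lambda)n-m^\lambda n^{1-\lambda}\le(\sqrt m-\sqrt n)^2.$$
Indeed, the left side and its version with $\lambda$ and $1-\lambda$ exchanged are both nonnegative, and their sum is at most $m+n-2\sqrt{mn}$. So the numbers $n_j=\lambda f_j(x)+(1-\lambda)f_j(-x)-f_j(s)$ satisfy $n_j\le(\sqrt{f_j(x)}-\sqrt{f_j(-x)})^2$. They also sum to zero, so
$$\sum_j|n_j|=2\sum_j(n_j)_+\le4\{H(x)+H(-x)\}.$$

Let $\psi_x$ be the affine function that agrees with $\psi$ at $\pm x$, and let $k(x)=4\delta\{H(x)+H(-x)\}$. We have shown that $|\psi-\psi_x|\le k(x)$ on $[-x,x]$. In particular $|\psi_1-\psi_x|\le k(x)$ at $\pm1$, and therefore $|\psi_1(s)-\psi_x(s)|\le k(x)\max\{1,|s|\}$ for all $s$. Thus $\chi=\psi-\psi_1$ satisfies, for every $x\ge1$,
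$$\sup_{[-1,1]}|\chi|\le2k(x),\qquad|\chi(\pm x)|\le xk(x).$$

The quantity to be bounded is
$$\Lambda\psi=\int_0^\infty\bar\Phi(s)\{\psi(s)-\psi(-s)\}\,ds-\int_0^1\psi(s)\,ds+\psi(0).$$
The functional $\Lambda$ vanishes on affine functions, because $\int_0^\infty s\bar\Phi(s)\,ds=1/4$. Splitting the first integral at 1 and using $x\bar\Phi(x)\le\phi(x)$,
$$|\Lambda\psi|=|\Lambda\chi|\le6\inf_{x\ge1}k(x)+2\int_1^\infty k\phi\le\Bigl(\frac6{\bar\Phi(1)}+2\Bigr)\int_1^\infty k\phi\le40\cdot4\delta\bar H.\qquad∎$$

**Lemma B.2** (Bootstrap for expected maxima). *Let $X_1,\dots,X_T$ be independent centered vectors in $\mathbb R^p$ with $|X_{tj}|\le\delta$. Let $e_1,\dots,e_T$ be independent standard normal multipliers, independent of the $X_t$. Then*
$$\mathbb E\Bigl|\mathbb E^*F\Bigl(\sum_te_tX_t\Bigr)-\mathbb EF\Bigl(\sum_tX_t\Bigr)\Bigr|\le160\,\delta(2+\log p\log T)+3\delta\sqrt{\log p}.$$

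*Proof.* Let $\omega_1,\dots,\omega_T$ be Bernoulli variables with mean $\rho$, independent of each other and of everything else. Put $m_t=e_t$ if $\omega_t=1$ and $m_t=1$ otherwise. Then $\Gamma(\rho)=\mathbb EF(\sum_tm_tX_t)$ is a polynomial in $\rho$.

Given $X$ and $\omega$, apply Lemma B.1 with $a=X_t$ and $Z=\sum_{s\ne t}m_sX_s$. Call the resulting objects $\Psi_t$, $f_{tj}$, $\psi_t$ and $\bar H_t$. None of them depends on $\omega_t$. Differentiating the Bernoulli weights gives
$$\Gamma'(\rho)=\sum_t\mathbb E[\Psi_t(e_t)-\Psi_t(1)].$$
The probabilities $f_{tj}(0)$ do not depend on $X_t$, so $\mathbb E\psi_t(0)=0$. Lemma B.1 therefore gives $|\Gamma'(\rho)|\le160\,\delta\sum_t\mathbb E\bar H_t$.

Given $X$ and $\omega$, let $\iota^*=\iota(\sum_tm_tX_t)$. Squared Hellinger distance is at most Kullback–Leibler divergence. So if $\omega_t=1$, then $\bar H_t$ is at most the mutual information $I(\iota^*;e_t)$. Since the $e_t$ are independent and $\iota^*$ takes at most $p$ values,
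$$\sum_t\omega_t\bar H_t\le\sum_tI(\iota^*;e_t)\le I(\iota^*;e_1,\dots,e_T)\le\log p.\tag{8}$$
Taking expectations yields $\rho\sum_t\mathbb E\bar H_t\le\log p$. We also have $\bar H_t\le2$. Using the latter bound for $\rho\le1/T$ and the former for $\rho>1/T$,
$$|\Gamma(1)-\Gamma(0)|\le160\,\delta(2+\log p\log T).$$

Finally, let $Y=\mathbb E^*F(\sum_te_tX_t)$, which has mean $\Gamma(1)$. When all $\omega_t=1$, we have $Y=\mathbb E^*\Psi_t(e_t)$, and $\Psi_t(0)$ does not depend on $X_t$. The Efron–Stein inequality, Lemma B.1 and (8) give
$$\operatorname{Var}Y\le\sum_t\mathbb E(Y-\Psi_t(0))^2\le9\delta^2\log p.\qquad∎$$

**Lemma B.3.** *Suppose that Assumption 1 holds. Let $J$ be a fixed set of comparisons, let $\theta_j$ be fixed real numbers, and let $F(y)=0\vee\max_{j\in J}(y_j-\theta_j)$. Then $\mathbb E|\mathbb E^*F(S^*)-\mathbb EF(S)|\le Cr$.*

*Proof.* Write $W_{jt}/\sqrt T=X_{tj}+Y_{tj}$, where $X_{tj}$ and $Y_{tj}$ are the centered versions of $W_{jt}\mathbf 1\{|W_{jt}|\le b\}/\sqrt T$ and $W_{jt}\mathbf 1\{|W_{jt}|>b\}/\sqrt T$. Then $|X_{tj}|\le2b/\sqrt T$. By Assumption 1(iii),
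$$\mathbb E\max_j\sum_t|Y_{tj}|\le\frac{2bL}{\sqrt T},\qquad\mathbb E\max_j\sum_tY_{tj}^2\le\frac{4b^2L}T.\tag{9}$$
The Gaussian maximal inequality then gives $\mathbb E\max_j|\sum_te_tY_{tj}|\le4bL/\sqrt T$. Since $F$ is 1-Lipschitz in the maximum norm, dropping $Y$ costs at most $6r$. Now apply Lemma B.2 to the $X_t$, with one added coordinate that is identically zero. ∎

**Lemma B.4** (Estimation error). *Suppose that Assumption 1 holds. There is $\lambda_0>0$, depending only on $\alpha$ and $A$, such that the following holds for $r\le\lambda\le\lambda_0$. With probability at least $1-Cr/\lambda-\xi$, all $j\in J(\mathcal P)$ satisfy $\hat s_j>0$ and*
$$|D_j|\le C\sqrt L,\qquad|\hat D_j-D_j|\le C\lambda,\qquad\|\hat W_j-W_j\|_2+\Bigl|\frac{\hat\tau_j}{\tau_j}-1\Bigr|\le\frac{C\lambda}{\sqrt L}.$$

*Proof.* From $r\le\lambda\le1$ we get
$$b\sqrt{L/T}\le\lambda/\sqrt L,\qquad\gamma\le\lambda/\sqrt T,\qquad\gamma\sqrt b\le\lambda/\sqrt L.\tag{10}$$

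*Step 1: a good event.* Let $U$ be one of the arrays in Assumption 1(iii). The variables $U_{jt}^2\mathbf 1\{|U_{jt}|\le b\}$ are bounded by $b^2$, and their variances sum over $t$ to at most $b^2T$. Bernstein's maximal inequality and Assumption 1(iii) give
$$\mathbb E\max_j\bigl|\|U_j\|_2^2-1\bigr|\le C\bigl(b\sqrt{L/T}+b^2L/T\bigr)\le Cr/\sqrt L.$$
By Markov's inequality, $\max_j\sum_tU_{jt}^2\mathbf 1\{|U_{jt}|>b\}\le b\sqrt T$ with probability at least $1-r$. In that case $\|U_j\|_4^4\le b^2\|U_j\|_2^2+b^2$.

With $X$ and $Y$ as in Lemma B.3, Bernstein's inequality and (9) give
$$P\Bigl(\max_j\Bigl|\sum_tX_{tj}\Bigr|>6\sqrt L\Bigr)\le e^{-L}\le r,\qquad P\Bigl(\max_j\Bigl|\sum_tY_{tj}\Bigr|>1\Bigr)\le2r.$$
So with probability at least $1-Cr/\lambda-\xi$, the bounds in Assumption 1(iv) hold and, for all $j$ and all three arrays,
$$\bigl|\|U_j\|_2^2-1\bigr|\le\lambda/\sqrt L,\qquad\|U_j\|_4^2\le2b,\qquad|S_j|\le7\sqrt L.\tag{11}$$
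We work on this event.

*Step 2: a decomposition.* Fix $j=(i,g,h)$ and let $m_t=x_{it}'(\beta_{g_i^0,t}-\beta_{g,t})$. Then $d_j=(u_i+m)z_j$ and
$$\hat d_j=u_iz_j+m\hat z_j+\zeta_j,\qquad\zeta_j=u_i(\hat z_j-z_j)-\Delta_{ig}\hat z_j.$$
We have $\|\hat z_j-z_j\|_4\le2\gamma v_j$, so $\|\hat z_j\|_2\le Cv_j$ and $\|\hat z_j\|_4\le C\sqrt b\,v_j$. By Hölder's inequality and Assumption 1(ii),
$$\|\zeta_j\|_1\le C\gamma s_j,\qquad\|\zeta_j\|_2\le C\gamma\sqrt b\,s_j.\tag{12}$$

*Step 3: plausible groups are close to the true group.* Let $(i,g)$ be plausible with $g\ne g_i^0$, and let $k=(i,g,g_i^0)$, so that $m=z_k$. For small $\lambda_0$, (10)–(12) give
$$\langle\hat d_k\rangle-\tfrac12\|\hat z_k\|_2^2=\tfrac12\|z_k\|_2^2-\tfrac12\|\hat z_k-z_k\|_2^2+\langle u_iz_k\rangle+\langle\zeta_k\rangle\ge\tfrac14v_k^2-C\sqrt{L/T}\,\sigma_iv_k.$$
By plausibility, the left side is at most $(\bar c_\alpha+2)\hat s_k/\sqrt T$, also when $\hat s_k=0$. Moreover, $\bar c_\alpha\le C\sqrt L$ and $\hat s_k\le\|\hat d_k\|_2\le C(\sigma_iv_k+bv_k^2)$. Using (10),
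$$\tfrac14v_k^2\le C\sqrt{L/T}\,\sigma_iv_k+C\lambda v_k^2.$$
For small $\lambda_0$, this gives $v_k\le C\sigma_i\sqrt{L/T}$. Hence
$$\|m\|_2\le C\sigma_i\sqrt{L/T},\qquad\|m\|_4\le C\sigma_i\sqrt{bL/T}.\tag{13}$$
These bounds also hold for $g=g_i^0$, where $m=0$.

*Step 4: conclusion.* Let $j\in J(\mathcal P)$. Centering does not increase $\|\cdot\|_2$, so (10)–(13) give
$$\|\hat d_j-\langle\hat d_j\rangle-u_iz_j\|_2\le\|m\|_4\|\hat z_j\|_4+\|\zeta_j\|_2+|\langle u_iz_j\rangle|\le C\lambda s_j/\sqrt L.$$
Together with (11), this yields $|\hat s_j/s_j-1|\le C\lambda/\sqrt L$ and the bound for $\hat W_j$. The bound for $\hat\tau_j$ follows because $|\|\hat z_j\|_2^2/v_j^2-1|\le C\lambda/\sqrt L$. Finally,
$$|D_j|\le|S_j|+\sqrt T\|m\|_2\|z_j\|_2/s_j\le C\sqrt L,$$
$$\sqrt T\|\hat d_j-d_j\|_1\le\sqrt T\bigl(\|m\|_2\|\hat z_j-z_j\|_2+\|\zeta_j\|_1\bigr)\le C\lambda s_j.$$
With the bound on $\hat s_j/s_j$, these imply $|\hat D_j-D_j|\le C\lambda$. ∎

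**Lemma B.5.** *Suppose that Assumption 1 holds. Let $0<\mu\le1$ and $\epsilon_\mu=\sqrt{r/\mu}+\xi$.*

(a) *With probability at least $1-C\epsilon_\mu$, for all $j\in J(\mathcal P)$, $c\ge0$ and $\nu\ge-2$, we have $\hat s_j>0$ and*
$$\hat D_j>(c\vee\hat\tau_j)+\nu\implies D_j>(c\vee\tau_j)+\nu-\mu,$$
$$D_j>(c\vee\tau_j)+\nu\implies\hat D_j>(c\vee\hat\tau_j)+\nu-\mu.$$

(b) *Fix $\mathcal A$, $c\ge0$ and $\nu\ge-2$. With probability at least $1-C\epsilon_\mu$,*
$$\hat\pi(c,\nu;\mathcal A\cap\mathcal P)\le\pi(c,\nu-\mu;\mathcal A)+C\epsilon_\mu,\qquad\hat\pi(c,\nu;\mathbf g^0)\ge\pi(c,\nu+\mu;\mathbf g^0)-C\epsilon_\mu.$$

*Proof.* Let $\lambda=\mu/K$ for a large constant $K\ge1/\lambda_0$. If $\lambda<r$, then $\epsilon_\mu\ge K^{-1/2}$ and there is nothing to prove. Otherwise we work on the event of Lemma B.4, which has probability at least $1-C\epsilon_\mu$.

Let $j\in J(\mathcal P)$, and let $\tau,\tau'$ be $\tau_j,\hat\tau_j$ in either order. Suppose that $|a|\le C\sqrt L$ and $|a-a'|\le C\lambda$. If $a>(c\vee\tau)+\nu$ with $\nu\ge-2$, then $\tau\le C\sqrt L$, and so $|\tau-\tau'|\le C\lambda$. For large $K$, therefore,
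$$a>(c\vee\tau)+\nu\implies a'>(c\vee\tau')+\nu-\mu/2.\tag{14}$$
This proves (a).

Given the data, $\hat S_j^*$ is standard normal, and $\hat S_j^*-S_j^*$ is centered normal with standard deviation $\|\hat W_j-W_j\|_2$. By a union bound, with $P^*$-probability at least $1-2e^{-L}$, all $j\in J(\mathcal P)$ satisfy $|\hat S_j^*|\le\sqrt{6L}$ and $|\hat S_j^*-S_j^*|\le C\lambda$. Define $\pi^*$ like $\pi$, with $P^*$ and $S^*$ in place of $P$ and $S$. Then (14) gives
$$\hat\pi(c,\nu;\mathcal A\cap\mathcal P)\le\pi^*(c,\nu-\tfrac\mu2;\mathcal A)+2e^{-L},\qquad\hat\pi(c,\nu;\mathbf g^0)\ge\pi^*(c,\nu+\tfrac\mu2;\mathbf g^0)-2e^{-L},$$
where $e^{-L}\le r\le\epsilon_\mu$.

It remains to compare $\pi^*$ with $\pi$. For fixed $J$ and $\theta$, let $M=\max_{j\in J}(S_j-\theta_j)$, and define $M^*$ likewise. For every real $m$,
$$\mathbf 1\{m>\mu/2\}\le\frac2\mu\{m_+-(m-\mu/2)_+\}\le\mathbf 1\{m>0\}.$$
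Apply Lemma B.3 to both positive parts. This gives a random variable $Y\ge0$ with $\mathbb EY\le Cr/\mu$ such that
$$P^*(M^*>\mu/2)\le P(M>0)+Y,\qquad P^*(M^*>0)\ge P(M>\mu/2)-Y.$$
By Markov's inequality, $P(Y>\epsilon_\mu)\le C\epsilon_\mu$. Use the first inequality with $J=J(\mathcal A)$ and $\theta_j=(c\vee\tau_j)+\nu-\mu$. Use the second with $J=J(\mathbf g^0)$ and $\theta_j=(c\vee\tau_j)+\nu+\mu/2$. This proves (b). ∎

**Lemma B.6** (Calibration). *Let $\delta\ge R^{-1/3}$. Suppose that, for each $c\ge0$, $\hat\pi(c,\eta;\mathbf g^0)\ge\Pi(c)-\delta$ with probability at least $1-\delta$. Then $P(\mathbf g^0\notin\widehat C_\alpha)\le\alpha+4\delta$.*

*Proof.* Let $c_0=\inf\{c\ge0:\Pi(c)\le\alpha+2\delta\}$ and fix $0\le c<c_0$. With probability at least $1-\delta$, we have $\hat\pi(c,\eta;\mathbf g^0)>\alpha+\delta$. This forces $c<\bar c_\alpha$, since a union bound gives $\hat\pi(\bar c_\alpha,\eta;\mathbf g^0)\le\alpha$. By (3), it also implies $\hat\pi_R(c;\mathbf g^0)>\alpha$, except with conditional probability at most $\delta$. Hence $P(\hat c_\alpha(\mathbf g^0)\le c)\le2\delta$.

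Letting $c\uparrow c_0$ gives $P(\hat c_\alpha(\mathbf g^0)<c_0)\le2\delta$, which also holds if $c_0=0$. If $c_0=\infty$, then $2\delta\ge1$ and the claim is trivial. Otherwise, by right-continuity of $\Pi$,
$$P(\mathbf g^0\notin\widehat C_\alpha)\le\Pi(c_0)+2\delta\le\alpha+4\delta.\qquad∎$$
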